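# A cube-root barrier for Fair Vector Projection in linear sheaf diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Vector Projection (FVP) adds the penalty $\gamma zz^\top$ to a time-varying sheaf Laplacian, so that the bias $|\langle z,x_t\rangle|$ tends to zero. The known estimate of its speed stops at a ball of radius $O(1/\gamma)$. We determine what can be guaranteed inside that ball, for linear continuous-time diffusion and inputs of norm at most one.

At depth $T$, the worst-case bias has order $T^{-1/2}$ for a constant sheaf, and order $T^{-1/3}$ when the normalized coboundary is $1$-Lipschitz in $t/T$. Further smoothness does not improve the exponent, even on eight nodes with positive scalar weights. In the matrix model behind the known guarantees, we classify the rates of all constant positive semidefinite penalties: none with a kernel of dimension two or more beats $T^{-1/3}$. For FVP with $\gamma\ge1$, we also find the worst-case bias, up to absolute constants, under a prescribed nondecreasing bound on the drift of the sheaf, and for sheaves that depend on time and features in a Lipschitz way.

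## 1 Introduction

Neural Sheaf Diffusion (Bodnar et al., 2022) propagates node features with a Laplacian that changes from layer to layer. Pérez-Peralta, Benítez-Peña, Kolic and Lillo (2026), cited below as PBKL, measure its bias by $F_z(t)=|\langle z,x_t\rangle|$, where the unit vector $z$ encodes a sensitive attribute. They prove that FVP forces $F_z(t)\to0$, and that $F_z$ approaches a ball of radius $O(1/\gamma)$ exponentially fast. They point out that a rate inside this ball requires more assumptions.

A network is read at a finite depth $T$, so this missing rate decides whether depth reduces the bias. The natural assumption is that the sheaf changes gradually. One might expect a very smooth sheaf to behave like a constant one. We show that it can be polynomially worse.

**Contributions.** All results concern linear continuous-time diffusion with $\|x_0\|\le1$. The lower bounds are worst-case, and their examples depend on $T$.

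- **Classification:** Over general matrix paths, we find the decay rate for every constant positive semidefinite penalty and every order of smoothness. If the penalty has a kernel of dimension at least two, no rate better than $T^{-1/3}$ is possible (Theorem 1).
- **Drift:** For FVP with $\gamma\ge1$, one formula gives the worst-case bias in terms of $\gamma$, the depth, the dimension (at least $12$) and a nondecreasing drift bound with values in $[0,1]$. It is sharp up to absolute constants (Theorem 2).
- **Learned sheaves:** If the coboundary has Lipschitz constants $\nu\le1$ in time and $\ell\le1$ in the features, the worst-case bias of FVP with $\gamma\ge1$ has order $(T^{-1/2}+\nu^{1/3}+\ell)/\gamma$ (Theorem 3).
- **A small example:** For FVP, the cube root already occurs on a weighted graph with eight nodes (Proposition 2).

**Structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the main results, Section 5 describes the eight-node example, and Section 6 concludes. The proofs are in the appendices.

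## 2 Related work

**Fairness in graphs.** The closest work is PBKL. Besides the two results above, it bounds $\int F_z^2$, which controls typical layers but gives no rate at the last one. Jiang et al. (2024) build a fairness term into message passing. FairProp (Kariotakis and Konar, 2026) uses a fixed graph and projects after each step, which equalizes the group means exactly. Our lower bounds concern finite penalties and do not apply to exact projection. We know of no earlier sharp rate for the last-layer bias under a gradually varying sheaf.

**Sheaf diffusion.** Hansen and Ghrist (2021) analyze diffusion on cellular sheaves. Bosca and Ghrist (2026) let states and restriction maps evolve together, and obtain decay estimates in terms of effective spectral gaps. Our bounds for FVP assume no gap.

**Time-varying systems.** Adiabatic theorems for contractions give rates under a gap condition and convergence without one (Avron et al., 2012). For non-autonomous forms, the Hölder exponent $1/2$ is the threshold for maximal regularity (Ouhabaz and Spina, 2010; Fackler, 2016; Niebel, 2026). That theory assumes mutually equivalent forms, whereas our kernels move.

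Several ideas below come from this area.

- Freezing the coefficients at the final time and using square-function estimates are standard techniques. The logarithm that follows from Theorem 2 is related to the failure of maximal regularity in the supremum norm (Baillon, 1980).
- The scaling in Theorem 1(c) is familiar from subelliptic estimates (see Dencker et al., 2004).
- Our two-mode examples are dissipative relatives of the avoided crossing of Zener (1932).

## 3 Background

**Sheaf Laplacians.** A cellular sheaf on a graph assigns a vector space to each node and edge, and a linear restriction map $\mathcal F_{v\trianglelefteq e}$ to each incident pair. Its coboundary is $(\delta x)_e=\mathcal F_{u\trianglelefteq e}x_u-\mathcal F_{v\trianglelefteq e}x_v$ for $e=(u,v)$. Let $D$ be the block diagonal of $\delta^\top\delta$. The normalized coboundary $B=\delta D^{-1/2}$ satisfies $\|B\|\le\sqrt2$, and $\Delta=B^\top B$ is the normalized Laplacian. Norms are Euclidean for vectors and spectral for matrices.

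**Penalized diffusion.** PBKL prove their guarantees for arbitrary bounded positive semidefinite operators. We use that model in factored form.

**Definition 1.** A *path* of dimension $m$ is a measurable family $B(t)$, $0\le t\le T$, of matrices with $m$ columns and $\|B(t)\|\le\sqrt2$. It is a *sheaf path* if the $B(t)$ are normalized coboundaries of sheaves on one graph.

Given a unit vector $z$ and a constant *penalty* $M\succeq0$, we study

$$\dot x_t=-\big(B(t)^\top B(t)+M\big)x_t,\qquad \|x_0\|\le1,\qquad F_z(t)=|\langle z,x_t\rangle|. \tag{1}$$

FVP is the case $M=\gamma zz^\top$. The Fair Spectral Projection of PBKL also has this form if its eigenvectors are computed once and then frozen. In all our sheaf examples, $z$ is the normalized statistical parity vector of two equal groups, tensored with a unit readout direction in the stalk.

## 4 Sharp rates for Geometric Fairness

### Smooth paths

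**Definition 2.** Write $\alpha=k+\theta$ with an integer $k\ge0$ and $0<\theta\le1$. A path is *$\alpha$-smooth* if $B(t)=\mathbf B(t/T)$, where $\|\mathbf B^{(j)}\|\le1$ on $[0,1]$ for $1\le j\le k$, and

$$\|\mathbf B^{(k)}(s)-\mathbf B^{(k)}(s')\|\le|s-s'|^\theta .$$

**Theorem 1.** *Fix $z$, $M\succeq0$ and $\alpha>0$. Let $W(T)$ be the supremum of $F_z(T)$ over all $\alpha$-smooth paths and all $\|x_0\|\le1$. As $T\to\infty$, with constants depending on $z$, $M$ and $\alpha$:*

*(a) If $\ker M\not\subset z^\perp$, then $W(T)=\Theta(1)$.*

*(b) If $\ker M=\{0\}$, then $W(T)=e^{-\Theta(T)}$.*

*(c) If $\ker M\subset z^\perp$ has dimension one, then $W(T)=\Theta(T^{-\alpha/(2\alpha+1)})$.*

*(d) If $\ker M\subset z^\perp$ has dimension at least two, then $W(T)=\Theta(T^{-\min\{\alpha/(2\alpha+1),\,1/3\}})$.*

*In case (d), for every $T\ge32$ there are an input and a path, affine in $t$ and $\alpha$-smooth for all $\alpha$, with*

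$$F_z(T)\ge\frac{T^{-1/3}}{41\,(1+z^\top Mz)}.$$

In case (b) the entire signal decays exponentially. In case (c) each extra derivative helps, and the exponent tends to $1/2$. In case (d), which contains FVP in every dimension $m\ge3$, only the first derivative helps. A constant penalty can therefore beat the cube root only by damping all directions but at most one.

### General drift

**Definition 3.** Let $\omega\ge0$ be nondecreasing. A path has *drift* $\omega$ if $\|B(T-s)-B(T)\|\le\omega(s)$ for $0\le s\le T$. For $T\ge3$, put

$$I(\tau)=\Big(\int_{\max\{1,\,2^{-m}\tau\}}^{\tau}\omega(s)^2\,\frac{ds}{s}\Big)^{1/2},\qquad \Psi=\min_{3\le\tau\le T}\big(\tau^{-1/2}+I(\tau)\big).$$

**Theorem 2.** *Let $\gamma\ge1$, $T\ge3$ and $m\ge12$, and let $\omega:[0,T]\to[0,1]$ be nondecreasing. Under FVP, the supremum over inputs, unit vectors $z$, and paths of dimension at most $m$ with drift $\omega$ satisfies*

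$$\frac{\Psi}{700\,\gamma}\le\sup F_z(T)\le\frac{44\,\Psi}{\gamma}.$$

*The lower bound is achieved by a sheaf path on the $4$-cycle.*

For a constant sheaf, $\Psi=T^{-1/2}$. For $\omega(s)=s/T$, it has order $T^{-1/3}$.

Suppose instead that all layers lie within $\eta\le1/2$ of the last one, and that $T\ge\eta^{-2}$. Then $I(\tau)^2=\eta^2\min\{\ln\tau,\,m\ln2\}$, so the worst-case bias has order

$$\frac{\eta}{\gamma}\sqrt{\min\{m,\ \ln(1/\eta)\}}.$$

In particular, no dimension-free guarantee is linear in $\eta$. Small perturbations act on modes with different lifetimes, and their effects add up at the last layer.

### Learned sheaves

In Neural Sheaf Diffusion the restriction maps are computed from the current features. We model this by replacing $B(t)$ in (1) with $B(t,x_t)$, where $\|B\|\le\sqrt2$ and

$$\|B(t,x)-B(t',x')\|\le\nu|t-t'|+\ell\|x-x'\|. \tag{2}$$

**Theorem 3.** *Let $\gamma\ge1$, $T\ge3$ and $\nu,\ell\in[0,1]$. Under FVP and (2), in every dimension,*

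$$F_z(T)\le\frac4\gamma\big(T^{-1/2}+\nu^{1/3}+\ell\big).$$

*This is sharp up to an absolute constant. The examples are sheaves on the $4$-cycle with stalks of dimension at most three, in which each restriction map depends only on time and the features of its own node.*

The term $\ell$ does not decay. For $\ell>0$, our example for it is one autonomous system, and only its input depends on $T$. Each of its trajectories is geometrically fair by PBKL, but the convergence is not uniform over the unit ball.

### Penalties that follow the sheaf

Theorem 1 needs the penalty to be constant. The symmetric rank-one update of quasi-Newton methods (see Nocedal and Wright, 2006) removes the barrier at the cost of one more product with $\Delta(t)$ per layer.

**Proposition 1.** *Let $\gamma>2$, $v_t=\gamma z-\Delta(t)z$ and $M(t)=v_tv_t^\top/\langle z,v_t\rangle$. Then $0\preceq M(t)\preceq\gamma I$, and $M(t)$ vanishes on $\ker\Delta(t)\cap z^\perp$. With this penalty, $F_z(t)=e^{-\gamma t}F_z(0)$ on every path.*

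## 5 An example on eight nodes

Take two disjoint $4$-cycles. In each, two adjacent nodes belong to the first sensitive group and the other two to the second. In cycle $i$, give the two edges between the groups weight $1$. Give the edge inside the first group weight $\tan^2(\pi/4+\theta_i)$, and the edge inside the second group the reciprocal weight. Set

$$\theta_1(t)=\frac{T-t}{4T},\qquad \theta_2=\frac{(4T)^{-1/3}}{8}.$$

Let $\Delta(t)$ be the normalized graph Laplacian and $z$ the statistical parity vector.

**Proposition 2.** *For $T\ge100$, all weights lie in $[1/3,3]$ and the sheaf path is $\alpha$-smooth for every $\alpha$. There is a unit input such that, for every $\gamma>0$, FVP gives*

$$F_z(T)\ge\frac{T^{-1/3}}{160\,(1+\gamma)}.$$

The second cycle carries a slightly biased harmonic signal. For most of the diffusion, a tiny signal on the first cycle cancels this bias, so FVP hardly damps it. As the first cycle becomes balanced, it can no longer cancel anything, and the bias returns. Holding any one of these layers fixed would give bias $O(T^{-1/2})$.

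## 6 Conclusion

**Conclusions.** The convergence guarantee for FVP can be made quantitative inside the ball of PBKL, and Theorems 1 to 3 give the best possible orders under their assumptions. For a gradually varying sheaf the limit is $T^{-1/3}$. The obstruction needs only two unpenalized directions.

**Limitations and future work.** We do not treat the Euler discretization, nonlinear activations or thresholded predictions. For a general penalty, Theorem 1 ranges over all matrix paths, with no relation imposed between the path and $M$. We realize the examples by sheaves only for FVP. Whether trained networks approach these worst cases is an empirical question.

## Impact statement

An asymptotic fairness guarantee can overstate the protection available at a given depth. Our examples suggest measuring the bias at the layer that is deployed, since it can reappear after having been small.

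## Appendix A. Proofs of Section 4

Throughout, $y_t=\langle z,x_t\rangle$, $r_t=B(t)x_t$ and $E_t=\|r_t\|^2+x_t^\top Mx_t$. We prove four lemmas and then deduce the theorems. The first is the usual energy estimate, also used by PBKL.

**Lemma 1.** *The norm $\|x_t\|$ is nonincreasing, and $\int_0^T\|r_t\|^2dt\le\int_0^TE_t\,dt\le1/2$. If $n_t$ is a $C^1$ curve with $B(t)n_t=0$ and $Mn_t=0$, then*

$$\|x_t-n_t\|\le\|x_0-n_0\|+\int_0^t\|\dot n_u\|\,du.$$

*Proof.* We have $\frac{d}{dt}\|x_t\|^2=-2E_t$. This gives the first claims and shows that the propagators of (1) are contractions. The difference $x_t-n_t$ solves the same equation with forcing $-\dot n_t$, so variation of constants gives the last claim. ∎

The next lemma turns matrix examples into sheaves. Label the $4$-cycle $1,2,3,4$, with groups $\{1,2\}$ and $\{3,4\}$. Define the isometry $Uu=\frac12(u,u,-u,-u)$.

**Lemma 2.** *To any $d\times d$ matrices $B_1,\dots,B_4$ with $\|B_v\|^2\le3/2$, one can associate a sheaf on the $4$-cycle whose restriction maps at $v$ depend only on $B_v$. Its normalized coboundary $\hat B$ has two properties:*

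*(i) If every $B_v$ equals $B$, then $\hat B^\top\hat BU=UB^\top B$.*

*(ii) For two such families, $\|\hat B-\hat B'\|\le2\max_v\|B_v-B_v'\|$.*

*Proof.* Give node $v$ the map $S_v=B_v/\sqrt2$ on its edge to the other group, and $C_v=(I-S_v^\top S_v)^{1/2}$ on its edge inside the group. Then $D=I$. If all $B_v$ agree, the Laplacian acts on $Uu$ by $2S^\top S=B^\top B$ at each node, which proves (i).

For (ii), let $X=C_v-C_v'$, so that $C_vX+XC_v'=C_v^2-C_v'^2$. Test this identity on an eigenvector of $X$ whose eigenvalue has largest modulus. Since $C_v,C_v'\succeq I/2$,

$$\|X\|\le\|C_v^2-C_v'^2\|\le\sqrt3\,\|S_v-S_v'\|.$$

Each of the two edge types forms a perfect matching. Hence

$$\|\hat B-\hat B'\|^2\le2\max_v\|S_v-S_v'\|^2+2\max_v\|C_v-C_v'\|^2\le4\max_v\|B_v-B_v'\|^2.\qquad∎$$

By (i), $U$ maps an FVP trajectory for $(B,z)$ to an FVP trajectory for $(\hat B,Uz)$ with the same bias.

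**Lemma 3.** *Let $m\ge2$ and $T\ge3$, and let the path have dimension at most $m$ and drift $\omega$. Then $F_z(T)\le11\,\varepsilon\Psi$ in each of these cases:*

*(i) $M\succeq\mu zz^\top$ with $\mu>0$, and $\varepsilon=\mu^{-1/2}$;*

*(ii) $M=\gamma zz^\top$ with $\gamma>0$, and $\varepsilon=4/\gamma$.*

*Proof.* We run the last layer backwards from $z$ and compare it with the true system. Put $B=B(T)$, $A=B^\top B+M$ and $w_s=e^{-sA}z$. In an orthonormal eigenbasis of $A$, keep the eigenpairs $(\lambda_i,v_i)$ with $q_i=\langle z,v_i\rangle^2>0$.

*Spectral estimates.* In case (i), $z\perp\ker A$. Testing $A\succeq\mu zz^\top$ on $A^+z$ gives $\sum q_i/\lambda_i\le1/\mu$. In particular, $\|w_s\|^2\le1/(2e\mu s)$.

In case (ii), the same bound with $\mu=\gamma$, together with $z^\top Az\le\gamma+2$, gives

$$\sum_iq_i\frac{(\lambda_i-\gamma)^2}{\lambda_i}\le2,\qquad\text{so}\qquad\sum_{\lambda_i\le\gamma/2}\frac{q_i}{\lambda_i}\le\frac8{\gamma^2}.$$

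In particular, $\|w_s\|^2\le4/(e\gamma^2s)+e^{-\gamma s}$. Also $e^{-\lambda}/\lambda\le4/\gamma^2$ for $\lambda>\gamma/2$.

Put $p_i=q_ie^{-\lambda_i}/\lambda_i$. In both cases we obtain $\sum p_i\le\varepsilon^2$ and $\int_0^1\|w_s\|ds\le2\varepsilon$. For $s\ge1$,

$$\|w_s\|^2\le\sum p_i\lambda_ie^{-s\lambda_i},\qquad\|Bw_s\|^2\le\sum p_i\lambda_i^2e^{-s\lambda_i}.$$

It follows that $\|w_s\|\le\varepsilon s^{-1/2}$ for $s\ge1$, and

$$\int_1^\infty\|w_s\|^2ds\le\varepsilon^2,\qquad\int_1^\infty s\|Bw_s\|^2ds\le\varepsilon^2,\qquad\int_1^\infty\|Bw_s\|ds\le2\sum\sqrt{p_i}\le2\varepsilon\sqrt m.$$

*Comparison.* With $H=B(T-s)-B$,

$$\frac{d}{ds}\langle w_s,x_{T-s}\rangle=\langle Hw_s,r_{T-s}\rangle+\langle Bw_s,Hx_{T-s}\rangle.$$

Thus, for $3\le\tau\le T$,

$$F_z(T)\le\varepsilon\tau^{-1/2}+\int_0^\tau\omega(s)\big(\|w_s\|\|r_{T-s}\|+\|Bw_s\|\big)ds.$$

Let $\tau_0=\max\{1,2^{-m}\tau\}$. We split the integral in three, using Lemma 1 and the Cauchy–Schwarz inequality.

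- On $[0,1]$ it is at most $4\sqrt2\,\varepsilon\,\omega(1)\le5.7\,\varepsilon I(\tau)$, because $\ln(\tau/\tau_0)>1$.
- The range $[1,\tau_0]$ matters only if $\tau_0=2^{-m}\tau$, and then $\omega(\tau_0)\le I(\tau)/\sqrt{m\ln2}$. It contributes at most $\omega(\tau_0)\,\varepsilon\,(2^{-1/2}+2\sqrt m)\le3.1\,\varepsilon I(\tau)$.
- On $[\tau_0,\tau]$ it is at most $(2^{-1/2}+1)\,\varepsilon I(\tau)$.

Adding these and minimizing over $\tau$ proves the lemma. ∎

Most of our lower bounds tilt unpenalized directions towards $z$. Assume $\ker M\subset z^\perp$, let $P$ be the orthogonal projection onto $(\ker M)^\perp$, and put $\Gamma=1+z^\top Mz$. For $\beta_t\in\ker M$ with $\|\beta_t\|^2\le1/2$, set

$$B(t)=P-z\beta_t^\top. \tag{3}$$

Since $BB^\top=P+\|\beta_t\|^2zz^\top$, we have $\|B(t)\|^2\le3/2$.

**Lemma 4.** *Consider the path (3).*

*(i) Let $T\ge1$, let $e\in\ker M$ be a unit vector, and let $\beta_t=g(t)e$ with $g\ge0$ and $\int_0^Tg^2\le1/2$. For $x_0=e$,*

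$$F_z(T)\ge\frac1{4\Gamma}\inf_{[T-1,T]}g.$$

*(ii) Let $T\ge32$, $\nu=1/(2T)$ and $\sigma=\nu^{1/3}/4$. Let $e_1,e_2\in\ker M$ be orthonormal, and let $\beta_t=\nu(T-t)e_1+\sigma e_2$. For $x_0=e_2$, we have $F_z(T)\ge T^{-1/3}/(41\Gamma)$.*

*Proof.* We express the bias as an average of $\rho_t=\langle\beta_t,x_t\rangle$ over the last layers. For $u_t=Px_t$ and any $e\in\ker M$, equation (1) gives

$$\dot u_t=-(I+M)u_t+\rho_tz,\qquad\frac{d}{dt}\langle e,x_t\rangle=\langle e,\beta_t\rangle\langle z,r_t\rangle. \tag{4}$$

Since $u_0=0$,

$$y_T=\int_0^TK(s)\rho_{T-s}\,ds,\qquad K(s)=z^\top e^{-s(I+M)}z.$$

The function $K$ is a convex combination of exponentials $e^{-cs}$ with $c\ge1$. Jensen's inequality gives $K(s)\ge e^{-\Gamma s}$. Together with integration by parts, this yields

$$\int_0^1K\ge\frac1{2\Gamma},\qquad\int_0^TsK(s)\,ds\le\int_0^TK. \tag{5}$$

(i) By (4) and Lemma 1, $|\langle e,x_t\rangle-1|\le\|g\|_{L^2}\|r\|_{L^2}\le1/2$. Hence $\rho_t\ge g(t)/2\ge0$, and (5) gives the claim.

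(ii) Write $s=T-t$ and $\tau=\nu^{-2/3}\le T$. The curve $n_t=e_2-\frac{\sigma}{\nu s}e_1$ satisfies the hypotheses of Lemma 1 for $s>0$. Therefore $\|x_t-n_t\|\le\sigma/(\nu s)$, and $\langle e_2,x_t\rangle\ge3/4$ for $s\ge\tau$.

During the remaining time $\tau$, this coordinate changes by at most $\sigma\sqrt{\tau/2}\le1/4$, by (4). So it is at least $1/2$ throughout, and $\rho_{T-s}\ge\sigma/2-\nu s$. Since $\nu^{2/3}\le1/16$, (5) gives

$$y_T\ge\frac{\sigma/2-\nu}{2\Gamma}\ge\frac{\nu^{1/3}}{32\Gamma}\ge\frac{T^{-1/3}}{41\Gamma}.\qquad∎$$

For FVP with $\gamma\ge1$ and $T\ge3$, apply part (i) in $\mathbb R^2$ with $g\equiv(2T)^{-1/2}$. By Lemma 2, this gives a constant sheaf with

$$F_z(T)\ge\frac1{12\gamma\sqrt T}. \tag{6}$$

### Proof of Theorem 1

For (a), take $B=0$ and an input in $\ker M$ that is not orthogonal to $z$.

In the other cases, let $\mu$ be the smallest positive eigenvalue of $M$. In (b) we have $\|x_T\|\le e^{-\mu T}$, while $B=0$ and $x_0=z$ give $F_z(T)\ge e^{-T\|M\|}$.

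For (c) and (d), put $\tau=T^{2\alpha/(2\alpha+1)}$, so that

$$\tau^{-1/2}=(\tau/T)^\alpha=T^{-\alpha/(2\alpha+1)}.$$

Take $T$ large enough that $3\le\tau\le T/2$.

*Lower bounds.* Use Lemma 4(i) with $g(t)=c_\alpha\big((t-T+\tau)_+/T\big)^\alpha$. For a small constant $c_\alpha>0$, the path is $\alpha$-smooth, $g^2\le1/2$, and $\int g^2\le c_\alpha^2\le1/2$. On $[T-1,T]$ we have $g\ge c_\alpha2^{-\alpha}(\tau/T)^\alpha$. This gives the order $T^{-\alpha/(2\alpha+1)}$ in both cases. In case (d), Lemma 4(ii) supplies the affine example.

*Upper bound in (d).* Since $z\perp\ker M$, we have $M\succeq\mu zz^\top$. If $\alpha\le1$, the path has drift $(s/T)^\alpha$, so $I(\tau)\le(\tau/T)^\alpha/\sqrt{2\alpha}$. Lemma 3(i) gives the bound. If $\alpha>1$, the path is also $1$-smooth.

*Upper bound in (c).* The idea is that a single smooth mode cannot become strongly coupled without having been damped first. Let the unit vector $e$ span $\ker M$, put $f(t)=B(t)e$, and write $x_t=a_te+u_t$ with $u_t=Px_t$. Since $a_tf(t)=r_t-B(t)u_t$,

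$$\|f(t)\|\|x_t\|\le\|r_t\|+2\sqrt2\|u_t\|\le\sqrt{(1+8/\mu)E_t}.$$

As $\|x_t\|$ is nonincreasing, Lemma 1 gives, for $t\ge\tau$,

$$\|x_t\|^2\int_{t-\tau}^t\|f\|^2\le1+8/\mu.$$

On $[t-\tau,t]$, the function $f$ is within $(\tau/T)^\alpha$ of its Taylor polynomial $p$ of degree $k$ at $t$. Expansion in Legendre polynomials gives $\|p(t)\|^2\le(k+1)^2\tau^{-1}\int_{t-\tau}^t\|p\|^2$. Consequently,

$$\|f(t)\|\|x_t\|\le(k+1)\Big(\sqrt{1+8/\mu}\;\tau^{-1/2}+(\tau/T)^\alpha\Big).$$

Finally, $\dot u=-P(B^\top B+M)Pu-aPB^\top f$, and the operator acting on $u$ is at least $\mu$ on the range of $P$. Thus

$$F_z(T)\le\|u_T\|\le e^{-\mu T/2}+\frac{\sqrt2}{\mu}\sup_{T/2\le t\le T}\|f(t)\|\|x_t\|=O\big(T^{-\alpha/(2\alpha+1)}\big).\qquad∎$$

### Proof of Theorem 2

The upper bound is Lemma 3(ii). For the lower bound, we excite one slow mode on each of several dyadic time scales.

*The scales.* Taking $\tau=3$ shows that $\Psi<2$. Let $J$ be the least integer with $2^J\ge16/\Psi^2$. Then $J\ge3$ and $2^J<32/\Psi^2$. If $2^{J+1}>T$, then $\Psi<8T^{-1/2}$ and (6) suffices. Assume therefore that $2^{J+1}\le T$. The definition of $\Psi$ gives $I(2^J)\ge3\Psi/4$.

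Put $d=\lfloor m/4\rfloor\ge3$ and $\mathcal J=\{j:\max\{2,J-d+3\}\le j\le J\}$. The integral defining $I(2^J)$ covers $\min\{J,m\}\le15|\mathcal J|$ dyadic intervals. As $\omega$ is nondecreasing,

$$\Omega^2:=\sum_{j\in\mathcal J}\omega(2^j)^2\ge\frac{I(2^J)^2}{15\ln2}\ge\frac{\Psi^2}{25}.$$

Set $b_j=\omega(2^j)/\Omega$ and $\eta_j=\Psi b_j/10$. Then

$$\sum b_j^2=1,\qquad\eta_j\le\omega(2^j)/2,\qquad\sum2^j\eta_j^2\le1/2. \tag{7}$$

*The last layer.* Use coordinates indexed by $\{0\}\cup\mathcal J$. Let $\Lambda$ be diagonal, with $\lambda_0=\gamma+1/2$ and $\lambda_j=2^{-j-2}$. Define a unit vector $\zeta$ by $\zeta_j=b_j\sqrt{\lambda_j}/(2\gamma)$ for $j\in\mathcal J$ and $\zeta_0>0$. Since

$$\gamma\,\zeta^\top\Lambda^{-1}\zeta\le1-\frac1{2\gamma+1}+\frac1{4\gamma}\le1,$$

the matrix $L=\Lambda-\gamma\zeta\zeta^\top$ is positive semidefinite. Its trace is at most $5/8$. Put $R=L^{1/2}$ and $w_s=e^{-s\Lambda}\zeta$.

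Let $j\in\mathcal J$ and $2^j\le s<2^{j+1}$. The Cauchy–Schwarz inequality gives $(Lw_s)_j\le\sqrt{\lambda_j}\,\|Rw_s\|$, that is,

$$\|Rw_s\|\ge\frac{b_j}{2\gamma s}\Big(s\lambda_je^{-s\lambda_j}-s\gamma\langle\zeta,w_s\rangle\Big).$$

The first term in the parentheses is at least $\frac14e^{-1/4}>0.194$. Since $s\ge4$ and $\gamma\ge1$, the second is at most $4e^{-6}+1/(4e)<0.103$. Therefore

$$\|Rw_s\|\ge\frac{b_j}{24\gamma s}. \tag{8}$$

*The path.* Add one coordinate and write $x=(a,u)$, $z=(0,\zeta)$ and $x_0=(1,0)$. Let $B(t)=[\,f(t)\ \ R\,]$, padded with a zero row. For $j\in\mathcal J$ with $b_j>0$, set

$$f(T-s)=-\eta_j\,\frac{Rw_s}{\|Rw_s\|}\qquad(2^j\le s<2^{j+1}),$$

and set $f=0$ elsewhere. The matrix $B(t)$ is square, has size at most $d$, and has norm at most $1$. By (7), the path has drift $\omega/2$. Lemma 2 turns it into a sheaf path of dimension at most $m$ with drift $\omega$.

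The equations are $\dot a=-\langle f,r\rangle$, with the zero row of $r$ omitted, and $\dot u=-\Lambda u-aRf$. By (7) and Lemma 1, $a_t\ge1/2$ throughout. Variation of constants and (8) now give

$$y_T=\sum_{j\in\mathcal J}\int_{2^j}^{2^{j+1}}\eta_j\|Rw_s\|\,a_{T-s}\,ds\ge\frac{\Psi\ln2}{480\gamma}\sum_jb_j^2\ge\frac{\Psi}{700\gamma}.\qquad∎$$

### Proof of Theorem 3

*Upper bound.* We derive a closed differential inequality for the energy. The map $t\mapsto B(t,x_t)$ is Lipschitz, and its derivative has norm at most $\nu+\ell\|\dot x_t\|$ almost everywhere. Also $E=-\langle x,\dot x\rangle\le\|\dot x\|$. Hence, almost everywhere,

$$\dot E\le-2\|\dot x\|^2+2\sqrt E\,(\nu+\ell\|\dot x\|)\le-E^2+2\nu\sqrt E+\ell^2E.$$

Whenever $E>E_*:=4\nu^{2/3}+4\ell^2$, this gives $\dot E\le-E^2/2$. If $E_t>E_*$, then $E>E_*$ on all of $[0,t]$, and integration yields $E_t\le2/t$. So $E_t\le\max\{E_*,2/t\}$.

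Since $\dot y=-\gamma y-\langle Bz,r\rangle$,

$$|y_T|\le e^{-\gamma T/2}+\frac{\sqrt2}{\gamma}\sup_{T/2\le t\le T}\sqrt{E_t}\le\frac4\gamma\big(T^{-1/2}+\nu^{1/3}+\ell\big).$$

It remains to match each of the three terms separately. The first is matched by (6).

*The term $\nu^{1/3}$.* For $\nu>0$, put $\nu'=\nu/8$ and $\tau=(\nu')^{-2/3}\ge4$. If $\tau>T$, then (6) suffices. Otherwise use Lemma 4(i) in $\mathbb R^2$ with $g(t)=\frac{\nu'}2(t-T+\tau)_+$. Here $g\le1/4$, $\int g^2\le1/4$, and $g\ge(\nu')^{1/3}/4$ on $[T-1,T]$. Lemma 2 gives a sheaf path that satisfies (2) and has $F_z(T)\ge\nu^{1/3}/(64\gamma)$.

*The term $\ell$.* We use a slow escape from a saddle. Let $\kappa=\ell/9>0$, write $x=(a,b,y)$ with $z=(0,0,1)$, and put

$$B(x)=\begin{pmatrix}-2\kappa\chi&\kappa&0\\-\kappa\chi&0&1\\0&0&0\end{pmatrix},\qquad\chi=\min\{|b|,1/4\}.$$

This map is even and $\sqrt5\kappa$-Lipschitz, and $\|B\|^2\le3/2$. Apply Lemma 2 with $B_v=B(2x_v)$, where $x_v$ is the feature vector at node $v$. The resulting coboundary has Lipschitz constant at most $4\sqrt5\kappa\le\ell$. On the range of $U$ all $B_v$ agree, so it suffices to study the system in $\mathbb R^3$.

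For $0\le b\le1/4$, that system reads

$$\dot a=-\kappa^2b^2(5a-2)+\kappa by,\qquad\dot b=\kappa^2b(2a-1),\qquad\dot y=-(1+\gamma)y+\kappa ab.$$

Start from $(\sqrt{1-b_0^2},\,b_0,\,0)$ with $0<b_0\le1/4$. As long as $a\ge3/4$ and $b\le1/4$, we have

$$y\ge0,\qquad\kappa^2b/2\le\dot b\le\kappa^2b,\qquad\dot a\ge-3\kappa^2b^2\ge-6b\dot b.$$

Thus $a+3b^2$ is nondecreasing. It starts at a value of at least $1$, so $a\ge13/16$ until $b$ reaches $1/4$.

The hitting time of $b=1/4$ is therefore finite. It is continuous in $b_0$, because $\dot b>0$ at the crossing. It vanishes at $b_0=1/4$ and tends to infinity as $b_0\to0$. Choose $b_0$ so that it equals $T$. On $[T-1,T]$ we then have $b\ge e^{-\kappa^2}/4\ge1/5$, so $\kappa ab\ge\kappa/7$. The equation for $y$ gives $y_T\ge\kappa/(14(1+\gamma))$. ∎

### Proof of Proposition 1

Let $G=\gamma I-\Delta(t)\succ0$, so that $M(t)=Gzz^\top G/(z^\top Gz)$. The Cauchy–Schwarz inequality for the form $G$ gives $0\preceq M(t)\preceq G\preceq\gamma I$. If $\Delta(t)x=0$ and $x\perp z$, then $z^\top Gx=0$, so $M(t)x=0$. Finally, $(\Delta(t)+M(t))z=\gamma z$, which gives $\dot y=-\gamma y$. ∎

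## Appendix B. Proof of Proposition 2

We reduce the example to four dimensions and follow the argument of Lemma 4(ii). Write $s=T-t$, $\nu=1/(4T)$, $\sigma=\theta_2=\nu^{1/3}/8$ and $\tau=\nu^{-2/3}\le T$. Both angles lie in $[0,1/4]$, and $\tan^2(\pi/4+1/4)<3$, which proves the claim about the weights.

*Smoothness.* Put $\phi_i=\pi/4+\theta_i$. In cycle $i$, a node of the first group has normalized restriction maps $\sin\phi_i$ on its inner edge and $\cos\phi_i$ on its edge to the other group. For the second group the two are exchanged. Differentiating in $\phi_1$ shifts that angle by $\pi/2$ and produces another normalized coboundary of the first cycle. Hence $\|\mathbf B^{(j)}\|\le\sqrt2\cdot4^{-j}$ for all $j\ge1$, and the path is $\alpha$-smooth for every $\alpha$.

*Reduction.* Let $\mathbf c_i$ be the unit constant signal on cycle $i$. Let $\mathbf f_i$ equal $1/2$ on its first group and $-1/2$ on its second. These four vectors span an invariant subspace containing $z=(\mathbf f_1+\mathbf f_2)/\sqrt2$. On that subspace,

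$$\Delta(t)=I-h_1h_1^\top-h_2h_2^\top,\qquad h_i=\cos\theta_i\,\mathbf c_i+\sin\theta_i\,\mathbf f_i.$$

Take $x_0=h_2$ and put $a_i=\langle h_i,x_t\rangle$.

*The second mode survives.* For $s>0$, the curve

$$n_t=h_2-\frac{\sin\sigma}{\sin\nu s}\,h_1=h_2-\sin\sigma\,\big(\cot(\nu s)\,\mathbf c_1+\mathbf f_1\big)$$

lies in $\ker\Delta(t)\cap z^\perp$. Lemma 1 and the inequality $\csc\le1+\cot$ on $(0,\pi/2)$ give

$$\|x_t-n_t\|\le\sigma(1+\cot\nu s)\le\frac{2\sigma}{\nu s}.$$

Thus $a_2\ge3/4$ for $s\ge\tau$. For later times, use

$$\dot a_2=-\frac{\sin\sigma}{\sqrt2}\,\gamma y=\frac{\sin\sigma}{\sqrt2}\big(\dot y+\langle z,\Delta x\rangle\big).$$

Here $\|\Delta x\|=\|r\|$, because $\Delta$ acts as an orthogonal projection. By Lemma 1, during the last $\tau$ units of time $a_2$ changes by at most

$$\frac{\sigma}{\sqrt2}\big(2+\sqrt{\tau/2}\big)\le2\sigma\sqrt\tau=\frac14.$$

So $a_2\ge1/2$ throughout.

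*The bias returns.* We have $y_0\ge0$ and

$$\dot y=-(1+\gamma)y+\rho,\qquad\rho=\frac{a_1\sin\nu s+a_2\sin\sigma}{\sqrt2}\ge\frac\sigma3-\nu s.$$

Apply (5) with $K(s)=e^{-(1+\gamma)s}$. Since $\nu^{2/3}\le1/48$ for $T\ge100$,

$$y_T\ge\frac{\sigma/3-\nu}{2(1+\gamma)}\ge\frac{\nu^{1/3}}{96(1+\gamma)}\ge\frac{T^{-1/3}}{160(1+\gamma)}.\qquad∎$$
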